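# A short proof of uniform consistency for local linear likelihood fitting of β-mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Peng and Lu on uniform consistency of local linear maximum likelihood (LLML) fitting in exponential family regression under polynomial β-mixing. The proof uses a Chernoff bound on blocks, a finite partition and concavity. It needs neither empirical process theory nor a covariance inequality. Read as a joint limit in the sample size $n$ and the bandwidth $h$, the printed theorem needs two corrections. The support of a discontinuous kernel must have some boundary regularity, and the assertions about slopes require $nh^{d+2}/\log n\to\infty$. We prove the theorem with these corrections and show by example that neither can be omitted. Uniform rates follow from the same argument.

**AMS 2000 subject classifications:** Primary 62M10, 62G20; secondary 62G08.

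**Keywords and phrases:** Uniform consistency, Local likelihood, Exponential family, β-mixing, Blocking, Concavity.

## 1. INTRODUCTION

Local likelihood is a standard way of smoothing counts and binary outcomes when the form of the regression is unknown (cf. Tibshirani and Hastie [14], Fan, Farmen and Gijbels [4]). Using such a fit inside a semiparametric procedure calls for convergence that is uniform in the covariate. Nielsen [11] studied this question for local estimating equations with independent data. Peng and Lu [12] treated β-mixing time series whose response follows a conditional exponential family. Their main result, Theorem 3.2 of [12], asserts uniform convergence of the normalised local score and of the estimated level and slope. Its proof combines a central limit theorem, entropy bounds for Hölder classes and the invariance principle of Doukhan, Massart and Rio [2].

Another established route to such results is through truncation, discretisation and an exponential inequality for mixing sums (cf. Liebscher [8], Masry [9], Hansen [5]). Along this route, the work closest to our problem is that of Kong, Linton and Xia [7] on local polynomial M-regression. These arguments contain a separate variance estimate, in which autocovariances are split by lag and bounded with a covariance inequality. The results of [5] and [7] also impose conditions on the joint law of two responses and their covariates that are not assumed in [12]. More recently, Muia [10] has studied uniform rates for local likelihood in copula models by entropy methods.

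Our aim is a proof that avoids both the empirical process theory and the covariance analysis. It rests on three observations.

1. The score at $x$ depends on a candidate function only through its value at $x$, so the index set is finite-dimensional.
2. The second moment of a block sum can be bounded term by term, with no use of mixing. The assumptions of [12] allow blocks shorter than $n^{1/7}$, and then the loss is smaller than the usual bias and variance terms.
3. By concavity, one inequality for the score gives existence, uniqueness, consistency and rates. No random Hessian has to be controlled.

The individual tools are classical. Blocking goes back to Bernstein, and we use it in the total variation form found in Yu [15]. Taking suprema over cells is the usual bracketing device. The concavity step is a gradient version of the argument in Hjort and Pollard [6]. What we add is their arrangement, in particular the second observation. All the estimates are proved below.

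The statement in [12] needs some care. The argument given there lets $n\to\infty$ at fixed $h$, then lets $h\to0$, and invokes $nh^{d+2}\to\infty$ in its last line. In the joint limit that condition does not suffice. We prove the joint limit under $nh^{d+2}/\log n\to\infty$, which is necessary even for independent Gaussian data. Consistency of the level needs no such extra condition. We also make explicit a boundary condition on discontinuous kernels.

Section 2 sets out the model. Section 3 contains the proof, followed by two short variants, one for solutions assumed to be Lipschitz and one for general estimating functions in the iterated limit. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. THE LOCAL LINEAR MODEL

Let $Z_t=(Y_t,X_t)\in\mathbb R\times\mathbb R^d$ be strictly stationary, and let $g$ be the density of $X_t$.

**Definition 2.1.** The mixing coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws.

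This is equivalent to the definition by conditional probabilities used in [12] (cf. Bradley [1]).

Given $X_t$, the response has a density, with respect to a fixed measure, of the form
$$
\exp\{y\theta-\phi(\theta)\},\qquad \theta=f(X_t). \tag{1}
$$
The family is nondegenerate and, as Assumption A5 of [12] requires, is defined for all real $\theta$. Thus $\phi$ is smooth, $\phi''>0$ and $E(Y_t\mid X_t)=\phi'(f(X_t))$. No martingale structure is assumed. The score is $\omega(y,z)=y-\phi'(z)$.

Let $K$ be a kernel, and put $p(u)=(1,u^T)^T$ and $U_t=(X_t-x)/h$. For $v\in\mathbb R^{d+1}$ define
$$
S_n(v,x)=\frac1{nh^d}\sum_{t=1}^n\omega\big(Y_t,v^Tp(U_t)\big)\,p(U_t)K(U_t). \tag{2}
$$
This is the gradient of the local log-likelihood, which is concave in $v$. With $D=\operatorname{diag}(1,hI_d)$ and $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^T)^T$, the estimating equation of [12] is
$$
\Omega_n(\boldsymbol\beta,x):=S_n(D\boldsymbol\beta,x)=0. \tag{3}
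$$
Its solution $\hat{\boldsymbol\beta}(x)=(\hat f(x),\hat f'(x)^T)^T$ estimates $\boldsymbol\beta^*(x)=(f(x),f'(x)^T)^T$.

Write $\mu_{2K}=\int uu^TK(u)\,du$ and
$$
G(x,z)=g(x)E[\omega(Y_t,z)\mid X_t=x]=g(x)\{\phi'(f(x))-\phi'(z)\}.
$$
With subscripts denoting partial derivatives, the limiting score in (17)–(18) of [12] is
$$
\Omega_0(\boldsymbol\beta,x)=\begin{pmatrix}G(x,\beta_0)\\ \mu_{2K}\{G_x(x,\beta_0)+\boldsymbol\beta_1G_z(x,\beta_0)\}\end{pmatrix}. \tag{4}
$$
Since $G(x,f(x))\equiv0$, it vanishes at $\boldsymbol\beta^*(x)$.

## 3. UNIFORM CONSISTENCY

Throughout, $c$ and $C$ are positive constants that may change from line to line but do not depend on $n$, $h$ or $x$. Inequalities are meant for large $n$ and small $h$. Probability measures are completed, so the suprema below are measurable.

### 3.1 Assumptions

**B1** $\beta(k)=O(k^{-b})$ for some $b>6$. The densities of $X_0$ and of $(X_0,X_k)$ are bounded, uniformly in $k\ge1$.

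**B2** $K$ is a bounded symmetric density with bounded support. Its oscillation $K^\varepsilon(u)=\sup_{\|u'-u\|\le\varepsilon}|K(u')-K(u)|$ satisfies
$$
\int K^\varepsilon(u)\,du=O(\varepsilon)\quad\text{as }\varepsilon\to0. \tag{5}
$$

**B3** $h=h_n\to0$ and $nh^d\ge cn^{2/b}$.

**B4** $A\subset\mathbb R^d$ is compact, $g>0$ on $A$, and $f$ and $g$ are three times continuously differentiable near $A$.

**Remark 3.1.** Apart from (5), these conditions follow from Assumptions A1–A5 of [12], with $A$ bounded as it is in the proofs there.

- In the notation of [12], A3 has $r\ge3$, and A1 gives $a\ge r(\rho r-2)/(\rho r+2-4r)\ge r$. Hence $b>(r+a)/(1-2/\rho)>6$. The density bounds are part of A1(ii).
- The requirements $ns_n^{-b}\to0$ and $s_n=o((nh^d)^{1/2})$ in A3 give B3.
- A5(i) says that $G$ is $C^3$ and $g>0$ on $A$. Subtracting $G$ at two values of $z$ shows that $g$ is $C^3$. Then so are $\phi'(f)$ and $f$ near $A$.
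- A2 makes $K$ Lipschitz on its support. This gives (5) if $K$ is continuous on $\mathbb R^d$. It also gives (5) if the $\varepsilon$-neighbourhood of the boundary of the support has volume $O(\varepsilon)$, as it does for any finite union of convex sets. Uniform kernels on balls or cubes are therefore allowed. Example 4.2 shows that arbitrary supports cannot be.

By (1), $E(e^{\pm Y_t}\mid X_t=x)=\exp\{\phi(f(x)\pm1)-\phi(f(x))\}$. The only moment bound we need is therefore automatic:
$$
E(e^{|Y_t|}\mid X_t=x)\le C\quad\text{for $x$ in a neighbourhood of }A. \tag{6}
$$

### 3.2 Theorems

We begin with the mean of the score. Put
$$
B(x)=\tfrac12\operatorname{tr}\{\mu_{2K}f''(x)\},\qquad v_h(x)=\big(f(x)+h^2B(x),\ hf'(x)^T\big)^T.
$$

**Theorem 3.1.** *Assume (1), B2 and B4, and fix $R>0$. Uniformly in $x\in A$ and $\|\boldsymbol\beta\|\le R$,*
$$
E\Omega_n(\boldsymbol\beta,x)=D\,\Omega_0(\boldsymbol\beta,x)+O(h^2). \tag{7}
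$$
*For all $x\in A$, unit vectors $e$ and $s\in[0,1]$,*
$$
e^TES_n(v_h(x)+se,x)\le Ch^3-cs. \tag{8}
$$

*Proof.* A change of variables gives
$$
ES_n(v,x)=\int G\big(x+hu,v^Tp(u)\big)\,p(u)K(u)\,du. \tag{9}
$$
By symmetry $\int pp^TK=\operatorname{diag}(1,\mu_{2K})$, and this matrix is positive definite. Taking $v=D\boldsymbol\beta$ in (9) and expanding $G$ to first order about $(x,\beta_0)$ gives (7).

Next, $f(x+hu)-v_h(x)^Tp(u)=h^2w(u)+O(h^3)$, where $w(u)=\frac12u^Tf''(x)u-B(x)$. Hence
$$
G\big(x+hu,v_h(x)^Tp(u)\big)=h^2g(x)\phi''(f(x))\,w(u)+O(h^3).
$$
Since $w$ is even and $\int wK=0$, we have $\int wpK=0$. This proves (8) at $s=0$. The derivative in $s$ of the left side of (8) is
$$
-\int g(x+hu)\,\phi''\big((v_h(x)+se)^Tp(u)\big)\,(e^Tp(u))^2K(u)\,du.
$$
It is at most $-c$, because $g$ and $\phi''$ are bounded away from zero on the compact sets involved. ∎

We come to the main result.

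**Theorem 3.2.** *Assume (1) and B1–B4. With probability tending to one, equation (3) has exactly one solution for every $x\in A$, and $\sup_{x\in A}|\hat f(x)-f(x)|\to0$ in probability. If also*
$$
nh^{d+2}/\log n\to\infty, \tag{10}
$$
*then for every $R>0$*
$$
\sup_{x\in A,\ \|\boldsymbol\beta\|\le R}\big\|D^{-1}\Omega_n(\boldsymbol\beta,x)-\Omega_0(\boldsymbol\beta,x)\big\|\xrightarrow{P}0,
\qquad
\sup_{x\in A}\|\hat{\boldsymbol\beta}(x)-\boldsymbol\beta^*(x)\|\xrightarrow{P}0. \tag{11}
$$
*Under (10), the second limit also holds for any approximate solution with $\sup_{x\in A}\|\Omega_n(\hat{\boldsymbol\beta}(x),x)\|=o_p(h)$.*

The Hölder class $\mathbf F$ of [12] is uniformly bounded, so the first limit contains the uniformity over $\mathbf F\times A$ asserted there. The estimator is not required to be bounded or to lie in $\mathbf F$.

Dependence enters only through the following lemma.

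**Lemma 3.1.** *Assume B1, B3 and (6). Let $L=L_n\to\infty$ with $L\le\log n$, and put $\delta=h^3+\{L/(nh^d)\}^{1/2}$. Let $\Xi_n$ be a nonrandom family of at most $e^{C_0L}$ functions, each satisfying*
$$
|\xi(Z_t)|\le C_0(1+|Y_t|)\,1\{\|X_t-x_\xi\|\le C_0h\} \tag{12}
$$
*for some $x_\xi\in A$. Then, with probability tending to one,*
$$
\max_{\xi\in\Xi_n}\frac1{nh^d}\sum_{t=1}^n\{\xi(Z_t)-E\xi(Z_t)\}\le C\delta .
$$

*Proof.* By considering $h\ge n^{-1/7}$ and $h<n^{-1/7}$ separately, we see that $\delta^2\ge h^6+(nh)^{-1}\ge n^{-6/7}$. Since $b>6$, we can take $q=\lceil n^\gamma\rceil$ with $1/(b+1)<\gamma<\min(1/b,1/7)$. Then B1 and B3 give
$$
(n/q)\beta(q)\to0,\qquad q\log^3n\le\min\{(nh^d)^{1/2},\,n\delta^2\}. \tag{13}
$$

Multiply every $\xi(Z_t)$ by $1\{|Y_t|\le2\log n\}$. By (6), outside a single event of probability $O(1/n)$ no observed value changes. Each mean changes by $O(h^d/n)=O(h^d\delta)$, because $1+|y|\le2e^{|y|}/n$ when $|y|>2\log n$. We may thus assume $|\xi|\le C\log n$ as well as (12).

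Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Apply Definition 2.1 to split off one block at a time. This shows that the joint law of the odd-numbered blocks of data is within $(n/q)\beta(q)=o(1)$ of the product of their laws in total variation. The same holds for the even-numbered blocks. It therefore suffices to bound the maximum for each parity separately, treating its blocks as independent.

Let $V=\sum_{t\in I}\xi(Z_t)$ for a block $I$. By (6) and (12), each square in $V^2$ has mean at most $Ch^d$. By the bound on the pair densities, each cross product has mean at most $Ch^{2d}\log^2n$. Hence
$$
|V|\le Cq\log n,\qquad EV^2\le C|I|h^d(1+qh^d\log^2n). \tag{14}
$$
Take $\lambda=L/(nh^d\delta)\le\{L/(nh^d)\}^{1/2}$. Then $\lambda|V|\le1$ by (13) and (14). The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives $Ee^{\lambda(V-EV)}\le e^{\lambda^2EV^2}$. Summing over the blocks and using (13) again,
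$$
\lambda^2\sum EV^2\le CL\Big\{\frac{L}{nh^d\delta^2}+\frac{q\log^3n}{n\delta^2}\Big\}\le C_1L.
$$
By Markov's inequality,
$$
P\Big\{\sum(V-EV)>Mnh^d\delta\Big\}\le e^{(C_1-M)L}.
$$
Choose $M=C_0+C_1+1$ and sum over $\Xi_n$. ∎

*Proof of Theorem 3.2.* Put $\delta_n=h^3+\{\log n/(nh^d)\}^{1/2}$. Then $\delta_n\to0$ by B3, and $\delta_n=o(h)$ under (10).

*Step 1: the score.* We claim that for each $R$, with probability tending to one,
$$
\sup_{x\in A,\ \|v\|\le R}\|S_n(v,x)-ES_n(v,x)\|\le C\delta_n. \tag{15}
$$
Fix a coordinate and a sign, and let $\xi_{v,x}(Z_t)$ be that signed coordinate of the $t$-th summand in (2). Partition the range of $(v,x)$ into $O((n/h)^{2d+1})$ Borel cells $Q$ of diameter at most $h/n$. As $1/h\le n$, there are at most $n^C$ cells. The functions $\xi_Q=\sup_{(v,x)\in Q}\xi_{v,x}$ satisfy (12).

Within a cell, $v$ and $U_t$ vary by at most $1/n$. On bounded sets of $(v,u)$, both $\omega(y,v^Tp(u))p(u)$ and its Lipschitz constant are bounded by $C(1+|y|)$. So for $(v,x)\in Q$,
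$$
0\le\xi_Q(Z_t)-\xi_{v,x}(Z_t)\le C(1+|Y_t|)\{n^{-1}K(U_t)+K^{1/n}(U_t)\}. \tag{16}
$$
By (5) and (6), the right side has mean at most $Ch^d/n$. Therefore
$$
\frac1{nh^d}\sum_t\{\xi_{v,x}(Z_t)-E\xi_{v,x}(Z_t)\}\le\frac1{nh^d}\sum_t\{\xi_Q(Z_t)-E\xi_Q(Z_t)\}+\frac Cn .
$$
Lemma 3.1 with $L=\log n$ proves (15). By (7) and (15), the first supremum in (11) is $O_p(\delta_n/h+h)$, which tends to zero under (10).

*Step 2: the estimator.* Work on the event (15), with $R$ larger than every $\|v_h(x)\|+1$. By (8),
$$
e^TS_n(v_h(x)+se,x)\le C\delta_n-cs\qquad(x\in A,\ \|e\|=1,\ 0\le s\le1). \tag{17}
$$
The right side is negative at $s=1$. The maximum of the local log-likelihood over the closed unit ball about $v_h(x)$ is thus attained in the interior, and so $S_n(\cdot,x)$ has a zero.

By concavity, the left side of (17) is nonincreasing on the whole half-line $s\ge0$. Writing an arbitrary $v$ as $v_h(x)+se$, we get
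$$
-\|S_n(v,x)\|\le e^TS_n(v,x)\le C\delta_n-c\min(1,s).
$$
That is,
$$
\min\{1,\|v-v_h(x)\|\}\le C\{\delta_n+\|S_n(v,x)\|\}\qquad(x\in A,\ v\in\mathbb R^{d+1}). \tag{18}
$$
Take $v=D\hat{\boldsymbol\beta}(x)$ and use $v_h(x)=D\boldsymbol\beta^*(x)+O(h^2)$. All the consistency assertions follow, including the one for approximate solutions.

Finally, suppose that $v\ne v'$ are both zeros. Since $\phi'$ is strictly increasing, the identity $(v-v')^T\{S_n(v,x)-S_n(v',x)\}=0$ forces $(v-v')^Tp(U_t)=0$ whenever $K(U_t)>0$. The whole line through $v$ and $v'$ then consists of zeros, contradicting (18). ∎

The main proof is now complete, and it has also produced the rates.

**Theorem 3.3.** *Assume (1) and B1–B4. Then*
$$
\sup_{x\in A}|\hat f(x)-f(x)-h^2B(x)|=O_p\Big(\sqrt{\frac{\log n}{nh^d}}+h^3\Big),
$$
$$
\sup_{x\in A}\|\hat f'(x)-f'(x)\|=O_p\Big(\sqrt{\frac{\log n}{nh^{d+2}}}+h^2\Big).
$$
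*The fitted mean $\phi'(\hat f)$ converges in probability to $\phi'(f)$ uniformly on $A$.*

*Proof.* Read off the coordinates of (18) at $v=D\hat{\boldsymbol\beta}(x)$. The last assertion holds because $\phi'$ is locally Lipschitz. ∎

This gives Theorem 3.3 of [12], and its Theorem 3.4 with a logarithm inserted. Such a factor is expected in uniform rates (cf. Stone [13]), and Example 4.1 shows that it cannot be dropped here.

### 3.3 Two variants

Neither result in this subsection is needed above. They cover two other readings of the theorem in [12].

Remark 3.1 of [12] regards the estimator itself as a member of $\mathbf F$, whose elements are treated as uniformly Lipschitz. Under that premise, the estimator is consistent with exactly the bandwidth condition used there.

**Proposition 3.1.** *Assume (1), B1–B4 and $nh^{d+2}\to\infty$. Suppose that, with probability tending to one, $\hat{\boldsymbol\beta}$ solves (3) and is Lipschitz on $A$ with a fixed constant. Then the second limit in (11) holds.*

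*Proof.* By passing to a finite net of $A$, it suffices to treat a fixed $x$. Choose $L\to\infty$ with $L\le\log n$ and $L=o(nh^{d+2})$, so that $\delta=o(h)$ in Lemma 3.1. Repeat Step 1 with $x$ fixed, cutting the ball $\|v-v_h(x)\|\le h$ into $O(e^{(d+1)L})$ cells of diameter at most $he^{-L}$. The braces in (16) become $he^{-L}K(U_t)$.

With probability tending to one, it follows that $\|S_n-ES_n\|\le C(\delta+he^{-L})=o(h)$ on this ball. The derivation of (18), with $h$ in place of $1$, gives $\min\{h,\|D\hat{\boldsymbol\beta}(x)-v_h(x)\|\}=o_p(h)$. ∎

Assumption A5 of [12] is phrased for a general estimating function $\omega$. At that generality the joint limit can fail even under (10), as Example 4.3 shows. The iterated limit used in [12] needs only the ergodic theorem. Apart from (5) and the identification condition, the hypotheses below follow from A1, A2 and A5 there. Identification is what [12] uses in its (19)–(20).

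**Proposition 3.2.** *Let $(Z_t)$ be stationary and ergodic, with $g$ bounded and $A$ compact, and assume B2. Suppose that on each compact interval both $|\omega(y,\cdot)|$ and its Lipschitz constant are bounded by some $H(y)$ with $EH(Y_t)^2<\infty$. Suppose also that $G(x,z)=g(x)E[\omega(Y_t,z)\mid X_t=x]$ is $C^2$. Then for each $R$ and each small fixed $h$,*
$$
\limsup_{n\to\infty}\ \sup_{x\in A,\ \|\boldsymbol\beta\|\le R}\|D^{-1}\Omega_n(\boldsymbol\beta,x)-\Omega_0(\boldsymbol\beta,x)\|\le Ch\quad\text{almost surely}.
$$
*If $\boldsymbol\beta^*$ is continuous and $\boldsymbol\beta^*(x)$ is the only zero of $\Omega_0(\cdot,x)$, then solutions of (3) bounded by $R$ converge to $\boldsymbol\beta^*$ uniformly on $A$, in probability, as $n\to\infty$ and then $h\to0$.*

*Proof.* Repeat Step 1 with a fixed finite partition into cells of diameter at most $h\varepsilon$. The bound in (16) becomes $CH(Y_t)\{\varepsilon K(U_t)+K^\varepsilon(U_t)\}$. Its mean is $O(\varepsilon^{1/2})$ by (5) and the Cauchy–Schwarz inequality. Apply the ergodic theorem to each $\xi_Q$ and let $\varepsilon\to0$ along a sequence. The supremum in (15) then tends to zero almost surely.

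The proof of (7) used only B2 and the smoothness of $G$, so the first assertion follows. For the second, note that for each $\eta>0$ the function $\|\Omega_0\|$ is bounded away from zero on the compact set $\{x\in A,\ \|\boldsymbol\beta\|\le R,\ \|\boldsymbol\beta-\boldsymbol\beta^*(x)\|\ge\eta\}$. ∎

## 4. EXAMPLES

In this section $X_t\sim N(0,I_d)$ and $Y_t\sim N(0,1)$ are all independent, and $A=[0,1]^d$. Thus (1) holds with $\phi(z)=z^2/2$ and $f=0$. When checking A1–A5 of [12], we take $r=3$, $\rho=4$, $a=15$ and $b=40$ in the notation used there.

### 4.1 The logarithm

**Example 4.1.** Let $d=1$, let $K$ be the Epanechnikov kernel, and assume B3. The points $x_j=3jh\in A$ have disjoint windows. Given the covariates, the vectors $S_n(0,x_j)$ are therefore independent centred Gaussians. They have covariance $N_j/(nh)$, and $D\hat{\boldsymbol\beta}(x_j)=M_j^{-1}S_n(0,x_j)$, where
$$
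M_j=\frac1{nh}\sum_t(pp^TK)\Big(\frac{X_t-x_j}h\Big),\qquad N_j=\frac1{nh}\sum_t(pp^TK^2)\Big(\frac{X_t-x_j}h\Big).
$$
By Lemma 3.1, these matrices differ from $g(x_j)\int pp^TK$ and $g(x_j)\int pp^TK^2$ by $o_p(1)$, uniformly in $j$. With probability tending to one, every coordinate of $S_n(0,x_j)$ and of $D\hat{\boldsymbol\beta}(x_j)$ thus has conditional variance at least $c/(nh)$.

The largest of $J$ independent standard normal variables exceeds $(\log J)^{1/2}$ with probability tending to one. So, with probability tending to one, each coordinate of $\Omega_n(0,x)$ and of $D\hat{\boldsymbol\beta}(x)$ has supremum over $A$ at least
$$
c\{\log(1/h)/(nh)\}^{1/2}. \tag{19}
$$
If (10) fails, then along a subsequence $nh^3\le C\log n$, and (19) is at least $ch$. Since $\boldsymbol\beta^*=0$ and $\Omega_0(0,x)=0$, both limits in (11) fail. In this model, (10) is therefore necessary as well as sufficient.

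In particular, take $h=(\log n/n)^{1/3}$. Then $nh^3\to\infty$, and A1–A5 hold with $\psi=2$ and $s_n=\lceil n^{1/4}\rceil$, yet (11) fails. Moreover $(nh)^{-1/2}+h^2=o(h)$, so the solution of (3) does not have the logarithm-free rate stated in Theorem 3.4 of [12]. The first coordinate of $S_n(0,x)$ is likewise a counterexample to the logarithm-free rate for kernel averages stated in Theorem 2.1 of Escanciano [3].

### 4.2 The kernel and the estimating function

**Example 4.2.** Let $d=1$, and let $K$ be uniform on a symmetric, compact, nowhere dense set $S$ of positive measure. This kernel is Lipschitz on its support, as A2 of [12] requires. The finite union $\bigcup_{t\le n}(X_t-hS)$ is nowhere dense, so it misses some $x\in A$. At that point $\Omega_n(\cdot,x)\equiv0$, whereas the first coordinate of $\Omega_0$ is $-\beta_0g(x)$. The first limit in (11) thus fails for every bandwidth sequence, and some condition such as (5) is needed.

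**Example 4.3.** Let $d=12$, let $K$ be the product Epanechnikov kernel, and put $h=n^{-1/14}\log n$. Replace the likelihood score by $\omega(y,z)=\chi(y)-z$, where $\chi$ is odd and $P(|\chi(Y_t)|>s)=s^{-13}$ for $s\ge1$. Then (10) holds, and so do A1–A5 with $\psi=8$ and $s_n=\lceil n^{1/15}\rceil$.

Fix $u_0\ne0$ with $K(u_0)>0$. Let $\tau$ maximise $|\chi(Y_t)|$ among those $t\le n$ with $X_t-hu_0\in A$. With probability tending to one, $|\chi(Y_\tau)|\ge n^{1/13}/\log n$. At $x=X_\tau-hu_0$, this observation contributes to $D^{-1}\Omega_n(0,x)$ a vector of norm at least
$$
cn^{1/13-1/14}/\log^{14}n\to\infty.
$$
Its sign is symmetric and independent of the other terms. With conditional probability at least $1/2$, the whole sum therefore has at least this norm, and the first limit in (11) fails.

## 5. CONCLUSION

Under B1–B4, the LLML estimator is controlled by the single inequality (18), which comes from a Chernoff bound on blocks and the concavity of the likelihood. It gives uniform consistency of the level, and of the slope when $nh^{d+2}/\log n\to\infty$, together with rates. Mixing is used once, to replace separated blocks by independent ones. That step relies on total variation, so the proof does not settle the α-mixing version conjectured in [12].
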